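\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Estimation without Sampling: Conditional Hardness for Every Adaptive Prior in Bayesian Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an efficient estimator for sparse linear regression can always be matched by a prior whose posterior is efficient to sample. Assuming that sparse PCA with a near-critical negative spike is hard, it cannot. We construct ill-conditioned designs with $n\asymp k^2$ rows on which a polynomial-time estimator has squared prediction error $O(s\log p)$ for bounded $s$-sparse signals, adaptively in $s$. Yet no posterior that comes within a factor $k^{1/2-\eta}$ of this rate for all $s$ can be sampled in polynomial time from the design and response. The noise variance is known, and the prior may be improper and may depend arbitrarily on the design. The bound also covers posterior means and global optimizers in variational Bayes and penalized least squares. In the normal means model, a related separation follows from one-way functions alone, for samplers that must tolerate slight misspecification.
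\end{abstract}

\section{Introduction}

This paper compares the computational cost of Bayesian inference with that of point estimation. We observe $y=X\beta^*+g$, where $X\in\R^{n\times p}$ is known, $\beta^*$ is fixed and sparse, and $g\sim\N(0,I_n)$. A prior $\Pi$ gives the posterior
\begin{equation}\label{eq:post}
\pi(d\beta\mid y)\propto \exp\big(-\tfrac12\|y-X\beta\|^2\big)\,\Pi(d\beta).
\end{equation}
Statistically, nothing is lost by using a posterior. For every design there is a prior under which $\|X(\beta-\beta^*)\|^2\lesssim s\log p$ with high posterior probability whenever $\beta^*$ is $s$-sparse, and this prior does not depend on $s$ \cite{GVZ}; see also \cite{CSV}.

Jiang \cite{Jiang} proposed to put the two tasks on the same computational footing as well. In that work a frequentist estimator supplies a warm start, and stochastic localization turns it into a spike-and-slab sampler intended to be insensitive to the conditioning of $X$. The guarantees assume restricted eigenvalues, a $\beta$-min condition and a warm start containing the true support. They raise a more basic question:
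\begin{quote}
\emph{If a design allows efficient adaptive estimation, is there some prior whose posterior is nearly as accurate and can be sampled efficiently?}
\end{quote}
Hardness for a particular prior does not settle this, since the statistician can choose another one and tailor it to the design. Nor does the hardness of estimation help, since estimation is easy by hypothesis.

We give a negative answer, conditional on the hardness of negative-spike sparse PCA (Assumption~\ref{ass:spca}). We construct ill-conditioned designs with $n\asymp k^2$ rows for which, over signals with bounded entries, the following hold.
\begin{enumerate}
\item A polynomial-time estimator attains squared prediction error $O(s\log p)$ at every sparsity $s$ (Proposition~\ref{prop:est}). This part is unconditional.
\item For each fixed $\eta\in(0,1/2)$, no polynomial-time algorithm with input $(X,y)$ samples posteriors that attain $k^{1/2-\eta}s\log p$ at every $s$, however the priors are chosen (Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}).
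\end{enumerate}
All data in this statement come from the model. If the sampler must also handle signals slightly outside the parameter set, then one-way functions suffice for a separation in the normal means model (Theorem~\ref{thm:owf}).

The obstruction comes from the variational description of \eqref{eq:post} as the solution of
\begin{equation}\label{eq:var}
\min_Q\ \big\{\tfrac12\E_{\beta\sim Q}\|y-X\beta\|^2+J(Q)\big\}
\end{equation}
with $J(Q)=\mathrm{KL}(Q\|\Pi)$. Suppose a signal consists of a large component that is hard to find and a smaller component, the \emph{key}, that says where to look. An estimator can use the key when it is present and give up when it is absent. A solution of \eqref{eq:var} sees the key only through its contribution to the likelihood. If it finds the large component with the key, it must therefore still correlate with that component without the key. This argument does not use the form of $J$.

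\subsection{Related Literature}

Polynomial-time samplers for sparse posteriors are known under various conditions on the design and signal \cite{YWJ,Atchade,Jiang,MW,KSTZ1,KSTZ2}, most recently with a number of random measurements nearly linear in the sparsity \cite{LXC}. Negative results concern particular Markov chains \cite{YWJ,BMNW} or a prior constructed to be hard \cite{GJPPX}; the last of these also uses one-way functions. We know of no earlier lower bound for sampling that covers every prior in a problem where estimation is easy. For point estimation, \cite{ZWJ} shows that coordinate-separable penalties can miss the optimal prediction rate. Our result allows arbitrary penalties but needs a computational assumption.

Negative-spike sparse PCA was connected to sparse regression in \cite{KKMR,BDT}, in order to show that \emph{estimation} is hard. We borrow their device of regressing one coordinate on the others, and modify the design so that estimation becomes easy. Our main inequality is a form of cyclic monotonicity \cite{Rock}. That a structural requirement can raise computational cost is familiar from truthful mechanism design \cite{PSS}, and automatic robustness was used to limit semidefinite programs in \cite{MPW}. Attaching a fragile hint to a pseudorandom object is an idea from robust classification \cite{BLPR,DNV}. The estimator combines iterative hard thresholding \cite{BD} with penalized model selection \cite{BM}.

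\subsection{Notation \& Outline}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\beta\|_0$ for the number of nonzero entries. The symbol $\lesssim$ hides absolute constants. For an index set $U$, $A_U$ is the corresponding column submatrix and $z_U$ is $z$ with its other entries set to zero. Algorithms are randomized and read real inputs to polynomially many bits; we suppress rounding.

Section~\ref{sec:rules} proves the monotonicity lemma and the separation from one-way functions. Section~\ref{sec:est} constructs the designs and the estimator. Section~\ref{sec:hard} proves the main theorem.

\section{Likelihood-Based Rules}\label{sec:rules}

In this section we define the procedures covered by the lower bounds and establish the one property of them that we use.

\subsection{Preliminaries: From Contraction to Robustness}

\begin{definition}
Fix $X$. A \emph{likelihood-based rule} assigns to each $y$ a possibly random fit $\mu\in\R^n$ in one of two ways.
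\begin{itemize}
\item[(B)] $\mu=X\beta$ with $\beta$ drawn from \eqref{eq:post}. Here $\Pi$ is any $\sigma$-finite measure for which the posterior is defined for all $y$.
\item[(V)] $\mu=\E_{Q_y}[X\beta]$, where $Q_y$ attains a finite minimum in \eqref{eq:var}. Here $J$ is any functional with values in $(-\infty,\infty]$, and $\mu$ is measurable in $y$.
\end{itemize}
Both $\Pi$ and $J$ may depend on $X$, and neither has to be computable. They may not depend on $y$.
\end{definition}

Type (B) includes hierarchical priors. It also includes the fit $X_z\beta_z$ under the sparsified quasi-posterior of \cite{Jiang}, because integrating out the inactive coordinates leaves an exact posterior. Type (V) includes the means of ordinary and tempered posteriors, of globally optimal variational approximations, and of empirical Bayes posteriors tuned by marginal likelihood. Taking $J$ finite only on point masses gives every penalized least squares estimator.

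\begin{definition}
Let $y=\mu^*+g$ with $g\sim\N(0,I_n)$. A rule has \emph{radius $r$ at $\mu^*$} if
\[
\Prob(\|\mu-\mu^*\|>r)\le 1/50,
\]
where the probability is over $g$ and the draw. An algorithm \emph{implements the rule at $\mu^*$ to tolerance $\tau$} if its output $\tilde\mu$ can be coupled with $\mu$ so that $\Prob(\|\tilde\mu-\mu\|>\tau)\le1/4$.
\end{definition}

Posterior contraction at rate $r$, in the usual sense, gives radius $O(r)$. A sampler with expected total variation error at most $1/4$ implements a rule of type (B) to tolerance zero.

\begin{lemma}[Removing the key]\label{lem:key}
Let $a,w\in\R^n$ be orthogonal, with $\|a\|\ge12$ and $\|w\|\le\|a\|/2$. Suppose a likelihood-based rule has radius $\|a\|/100$ at $0$ and at $(a+w)/2$. Then its fit on the data $y=a+g$ satisfies
\[
\Prob\big(\ip a\mu\ge\|a\|^2/8\big)\ge 9/10 .
\]
\end{lemma}

\begin{proof}
Put $h=(a+w)/2$ and $r=\|a\|/100$. Consider three responses with the same noise:
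\[
y_0=g,\qquad y_1=h+g,\qquad y_2=a+g .
\]
We have $\|h\|=\|a-h\|\le0.56\|a\|$ and $\ip{a-h}{h}=(\|a\|^2-\|w\|^2)/4\ge3\|a\|^2/16$. Hence
\begin{equation}\label{eq:cycle}
\ip{a-h}{h}-r\|h\|-r\|a-h\|\ \ge\ \|a\|^2/6 .
\end{equation}

\emph{Type (B).} Let $\pi_y$ be the posterior law of $\mu=X\beta$ and let
\[
\Lambda(y)=\log\int e^{\ip y{X\beta}-\|X\beta\|^2/2}\,\Pi(d\beta).
\]
For all $y,z\in\R^n$,
\begin{equation}\label{eq:tilt}
\pi_{y+z}(d\mu)=e^{\ip z\mu+\Lambda(y)-\Lambda(y+z)}\,\pi_y(d\mu).
\end{equation}
If $\pi_y$ gives mass at least $1/2$ to the ball of radius $r$ about $\mu^*$, integrating \eqref{eq:tilt} over this ball gives
\begin{equation}\label{eq:incr}
\Lambda(y+z)-\Lambda(y)\ge\ip z{\mu^*}-r\|z\|-\log2 .
\end{equation}
By Markov's inequality, with probability at least $1-4/50$ this applies both to $(y,\mu^*)=(y_0,0)$ and to $(y,\mu^*)=(y_1,h)$. Take $z=h$ in the first case and $z=a-h$ in the second. Adding and using \eqref{eq:cycle},
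\[
\Lambda(y_2)-\Lambda(y_0)\ge\|a\|^2/6-\log4 .
\]
On this event, \eqref{eq:tilt} with $y=y_0$ and $z=a$ yields
\[
\pi_{y_2}\big(\ip a\mu<\|a\|^2/8\big)\le 4e^{-\|a\|^2/24}\le1/50 .
\]
The total failure probability is at most $1/10$.

\emph{Type (V).} Write $\mu_y$ for the fit, and let $\Lambda(y)$ be $\|y\|^2/2$ minus the minimum in \eqref{eq:var}. Using $Q_y$ as a competitor at $y+z$ shows that
\[
\Lambda(y+z)-\Lambda(y)\ge\ip z{\mu_y}.
\]
Summing around the cycle $y_0\to y_1\to y_2\to y_0$ gives
\[
\ip a{\mu_{y_2}}\ge\ip h{\mu_{y_0}}+\ip{a-h}{\mu_{y_1}}.
\]
With probability at least $1-2/50$ we have $\|\mu_{y_0}\|\le r$ and $\|\mu_{y_1}-h\|\le r$. The claim then follows from \eqref{eq:cycle}.
\end{proof}

\subsection{Warm-up: Normal Means Model}

Take $X=I_n$. We use the following theorem of \cite{HILL}. If one-way functions exist, then for any polynomial output length $m=m(\ell)$ there is a polynomial-time map $G:\{\pm1\}^\ell\to\{\pm1\}^m$ whose output on a uniform seed cannot be distinguished from uniform in polynomial time with non-negligible advantage.

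\begin{theorem}\label{thm:owf}
Assume that one-way functions exist, and fix a rational $\eta\in(0,1/5)$. There are finite sets $\Theta_n\subset\R^n$, contained in the ball of radius $2n^{1/5}$, with the following properties.
\begin{enumerate}
\item A polynomial-time estimator recovers $\mu^*$ exactly with probability $1-o(1)$, uniformly over $\Theta_n$.
\item Take any likelihood-based rules with radius $n^{1/5}/100$ at every point of $\Theta_n$. No polynomial-time algorithm implements them, for all large $n$, to tolerance $n^{1/5}/100$ at every $\mu^*$ within distance $n^\eta$ of $\Theta_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=\lfloor n^\eta\rfloor$, $m=n-\ell$, $B=n^{1/5}$ and $\rho=B/\sqrt m$. For $\zeta\in\{\pm1\}^\ell$ define
\[
a_\zeta=(\rho\,G(\zeta),0),\qquad w_\zeta=(0,\sqrt\ell\,\zeta),
\]
so that $\|a_\zeta\|=B$ and $\|w_\zeta\|=\ell$. Let $\Theta_n$ consist of $0$ and all the points $a_\zeta+w_\zeta$ and $(a_\zeta+w_\zeta)/2$.

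For the first claim, round the last $\ell$ entries of $y$ to multiples of $\sqrt\ell/2$. This recovers the corresponding entries of $\mu^*$ except with probability $2\ell e^{-\ell/32}$. They determine $\mu^*$ through one evaluation of $G$.

Suppose an algorithm as in the second claim exists. On the input $g$, its output satisfies $\|\tilde\mu\|>B/50$ with probability at most $1/50+1/4=0.27$.

Given $u\in\{\pm1\}^m$, run the algorithm on $(\rho u,0)+g$. If $u$ is uniform, the $\chi^2$-divergence of this input from $\N(0,I_n)$ is
\[
(\cosh\rho^2)^m-1\le e^{B^4/(2m)}-1=o(1).
\]
So $\|\tilde\mu\|>B/50$ has probability at most $0.27+o(1)$.

If $u=G(\zeta)$, the input is $a_\zeta+g$, and $a_\zeta$ is within distance $\ell$ of $\Theta_n$. By Lemma~\ref{lem:key} and Cauchy--Schwarz, $\|\tilde\mu\|\ge B/8-B/100>B/50$ with probability at least $0.65$. This distinguishes $G(\zeta)$ from uniform, a contradiction.
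\end{proof}

If the one-way function is secure against circuits, the same proof allows the algorithm polynomial advice about the prior.

\section{Designs on Which Estimation Is Easy}\label{sec:est}

In regression we cannot choose the parameter set. The signal without its key must itself be a sparse combination of columns, and the estimator must handle all other sparse combinations as well. We arrange this by making a signal without its key use $M$ times as many columns.

\subsection{Construction}

We use the standard restricted isometry bound \cite{BDDW}. There is an absolute $c_0>0$ such that an $m\times d$ matrix $Z$ with independent $\N(0,1/m)$ entries satisfies
\begin{equation}\label{eq:rip}
\|Z_U^\top Z_U-I\|\le\delta:=1/100\qquad\text{for all }|U|\le K
\end{equation}
with probability $1-e^{-\Omega(m)}$, whenever $K\le c_0m/\log d$.

Let $k$ be large, let $M\ge1$ and $m\le k^2$ be integers, and put
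\[
d=k^2,\qquad n=m+d+1,\qquad p=2d(M+1),\qquad L=\log p,
\]
\[
B=\sqrt{kML},\qquad \varepsilon=\frac2{k+2},\qquad \kappa=\frac{\sqrt\varepsilon}3,\qquad K=\lfloor c_0m/L\rfloor .
\]
Throughout we require
\begin{equation}\label{eq:scale}
kML\le c_1m,\qquad c_1=\min\{10^{-6},c_0/7\}.
\end{equation}
In particular $K\ge6k$ and $2B\le\sqrt m/500$.

Let $v\in\R^d$ have exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$, and let $Z$ satisfy \eqref{eq:rip}. Define
\[
D=I_d-(1-\sqrt\varepsilon)vv^\top,\qquad A=ZD .
\]
Thus $A$ shrinks one sparse direction: $Av=\sqrt\varepsilon Zv$. Set
\begin{equation}\label{eq:design}
X^\circ=\begin{pmatrix}A&A/M&\cdots&A/M\\ \kappa I_d&0&\cdots&0\end{pmatrix},
\qquad
X=\begin{pmatrix}X^\circ&X^\circ\\ q^\top&-q^\top\end{pmatrix},
\end{equation}
where $X^\circ$ has $M$ copies of $A/M$ and $q_j=(4-\|X_j^\circ\|^2)^{1/2}$. We call the first $d$ columns of $X^\circ$ \emph{keyed} and the others \emph{weak}. The last row of $X$ serves only to give every column the same norm, namely $2$.

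Let $\mathcal X_k$ be the set of all designs obtained in this way, and let
\[
\mathcal B(s)=\{\beta\in\R^p:\ \|\beta\|_0\le s,\ \|\beta\|_\infty\le B\}.
\]
Algorithms are given $X$, and hence $A$, as well as $k,m,M$. They are not given $v$ or $Z$.

Split vectors in $\R^n$ into blocks of lengths $m,d,1$, as in $y=(y^1,y^2,y^3)$. For $\beta^*\in\mathcal B(s)$ we have
\begin{equation}\label{eq:signal}
X\beta^*=(Ax^*,\ \kappa b,\ \omega),\qquad x^*=b+b',
\end{equation}
for some scalar $\omega$. Here $b$ is the sum of the two keyed coefficient blocks, and $b'$ is $1/M$ times the sum of the $2M$ weak blocks. So $\|b\|_0+\|b'\|_0\le s$, $\|b'\|_\infty\le2B$ and $\|b'\|_1\le sB/M$. Consequently
\begin{equation}\label{eq:weak}
\varepsilon\|b'\|^2\le 2\varepsilon sB^2/M\le4sL .
\end{equation}

\subsection{An Adaptive Estimator}

The estimator reads the key, then improves the resulting pilot by an iteration that moves little in the ill-conditioned direction. Let $H_t$ keep the $t$ entries of largest magnitude.

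\begin{algo}\label{alg:est}
On input $(X,y)$:
\begin{enumerate}
\item Set $\tilde b_j=\kappa^{-1}y^2_j\,\mathbf 1\{|y^2_j|>3\sqrt L\}$ for $j\le d$.
\item For each $t=1,\dots,K$, start at $x_0=H_t(\tilde b)$ and run $N=\lceil\log_2k\rceil$ steps of
\[
x_{i+1}=H_t\big(x_i+A^\top(y^1-Ax_i)\big).
\]
Record the candidate $f_t=Ax_N$ with complexity $\Delta_t=tL$.
\item Add the candidate $f_\infty=y^1$ with complexity $\Delta_\infty=m$. Let $\hat t$ minimize $\|y^1-f_t\|^2+36\Delta_t$.
\item Return $\hat\beta$ such that $X\hat\beta$ is the projection of $(f_{\hat t},\kappa\tilde b,y^3)$ onto the column space of $X$.
\end{enumerate}
\end{algo}

\begin{proposition}[Frequentist guarantee]\label{prop:est}
Assume \eqref{eq:scale} and let $k$ be sufficiently large. Algorithm~\ref{alg:est} runs in polynomial time. For every $X\in\mathcal X_k$, $s\ge1$ and $\beta^*\in\mathcal B(s)$, with probability at least $1-1/p$,
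\[
\|X(\hat\beta-\beta^*)\|^2\lesssim s\log p .
\]
\end{proposition}

\begin{proof}
Let $P_U$ be the projection onto the column space of $A_U$. Gaussian concentration gives
\[
\Prob\big(\|P_Ug^1\|>\sqrt{|U|}+\sqrt{6|U|L}\big)\le p^{-3|U|}.
\]
By a union bound, with probability at least $1-1/p$,
\begin{equation}\label{eq:noise}
\|P_Ug^1\|\le3\sqrt{|U|L}\ \text{ for all }U,\qquad \|g^1\|^2\le2m,\qquad \|(g^2,g^3)\|_\infty\le3\sqrt L .
\end{equation}
We work on this event.

\emph{The pilot.} We have $\supp\tilde b\subseteq\supp b$ and $\kappa^2\|\tilde b-b\|^2\le36sL$. Together with \eqref{eq:weak}, this gives
\begin{equation}\label{eq:pilot}
\sqrt\varepsilon\,\|\tilde b-x^*\|\lesssim\sqrt{sL}.
\end{equation}
We show next, in three cases, that some candidate satisfies
\begin{equation}\label{eq:cand}
\|f_t-Ax^*\|^2+\Delta_t\lesssim sL .
\end{equation}

For a given $t\ge s$ we have $x_0=\tilde b$. Write $e_i=x_i-x^*$ and
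\[
z=x_i+A^\top(y^1-Ax_i)=x^*+(I-A^\top A)e_i+A^\top g^1 .
\]
Suppose $x'$ is $t$-sparse and $U$ contains the supports of $x'$ and $x_{i+1}$. Since $x_{i+1}$ is a best $t$-sparse approximation of $z$, we have $\|x_{i+1}-z_U\|\le\|x'-z_U\|$. Therefore
\begin{equation}\label{eq:threshold}
\|x_{i+1}-x'\|\le2\|z_U-x'\|.
\end{equation}

\emph{Case 1: $3(s+k)>K$.} Since $K\ge6k$, we have $s>K/6$, and so $m\lesssim sL$. The candidate $f_\infty$ satisfies \eqref{eq:cand}.

\emph{Case 2: $3(s+k)\le K$ and $s\le k/100$.} Take $t=s$, and let $U$ be the union of the supports of $x^*,x_i,x_{i+1}$. Then $|U|\le3s$. For $e$ supported in $U$, the vector $De$ is $K$-sparse and
\[
\|e\|^2\ge\|De\|^2\ge\|e\|^2-\ip ve^2\ge0.97\|e\|^2 .
\]
Thus $\|A_U^\top A_U-I\|\le0.04$, and $\|A_U^\top g^1\|\le6\sqrt{sL}$ by \eqref{eq:noise}. Applying \eqref{eq:threshold} with $x'=x^*$ gives
\[
\|e_{i+1}\|\le0.08\|e_i\|+12\sqrt{sL}.
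\]
By \eqref{eq:pilot} and $2^{-N}\le1/k$, we obtain $\|e_N\|\lesssim\sqrt{sL}$. This implies \eqref{eq:cand}.

\emph{Case 3: $3(s+k)\le K$ and $s>k/100$.} Take $t=s+k\le101s$. Let $U$ be the union of the supports of $x^*,v,x_i,x_{i+1}$, so that $|U|\le3t\le K$. Decompose $e_i=\alpha_iv+e_i^\perp$ with $e_i^\perp\perp v$.

The matrix $D$ has norm at most one and commutes with restriction to $U$. Also $A^\top A=DZ^\top ZD$ and $e_i-D^2e_i=(1-\varepsilon)\alpha_iv$. Hence \eqref{eq:rip} and \eqref{eq:noise} give
\[
\|z_U-x^*-(1-\varepsilon)\alpha_iv\|\le\delta\|De_i\|+6\sqrt{tL}.
\]
Apply \eqref{eq:threshold} to the $t$-sparse vector $x'=x^*+(1-\varepsilon)\alpha_iv$. We find
\begin{equation}\label{eq:rec}
\|e_{i+1}^\perp\|\le\gamma_i,\qquad |\alpha_{i+1}|\le|\alpha_i|+\gamma_i,
\qquad
\gamma_i:=2\delta\big(\|e_i^\perp\|+\sqrt\varepsilon|\alpha_i|\big)+12\sqrt{tL}.
\end{equation}
So $\Phi_i=|\alpha_i|+\|e_i^\perp\|$ satisfies
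\[
\Phi_{i+1}\le(1+\sqrt\varepsilon)\Phi_i+24\sqrt{tL}.
\]
For large $k$ we have $N\sqrt\varepsilon\le1$, so \eqref{eq:pilot} yields $\sqrt\varepsilon\,\Phi_i\lesssim\sqrt{tL}$ for all $i\le N$. Substituting this into \eqref{eq:rec},
\[
\|e_{i+1}^\perp\|\le\tfrac12\|e_i^\perp\|+O(\sqrt{tL}).
\]
As in Case 2, $\|e_N^\perp\|\lesssim\sqrt{tL}$. Therefore
\[
\|Ae_N\|\lesssim\|e_N^\perp\|+\sqrt\varepsilon|\alpha_N|\lesssim\sqrt{sL},
\]
which proves \eqref{eq:cand}.

\emph{Selection.} Let $t$ satisfy \eqref{eq:cand}, and write $f^*=Ax^*$. By \eqref{eq:noise},
\[
\ip{g^1}{f_{\hat t}-f_t}\le3\sqrt{\Delta_{\hat t}+\Delta_t}\,\|f_{\hat t}-f_t\|.
\]
Here we use the bound on $P_Ug^1$ if both indices are finite, and the bound on $\|g^1\|$ otherwise. Consequently
\[
2\ip{g^1}{f_{\hat t}-f_t}\le36(\Delta_{\hat t}+\Delta_t)+\tfrac12\|f_{\hat t}-f^*\|^2+\tfrac12\|f_t-f^*\|^2 .
\]
The definition of $\hat t$ gives
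\[
\|f_{\hat t}-f^*\|^2+36\Delta_{\hat t}\le\|f_t-f^*\|^2+36\Delta_t+2\ip{g^1}{f_{\hat t}-f_t}.
\]
Combining the two inequalities,
\[
\|f_{\hat t}-f^*\|^2\le3\|f_t-f^*\|^2+144\Delta_t\lesssim sL .
\]
The other two blocks of \eqref{eq:signal} contribute at most $36sL+9L$. The final projection cannot increase the error.
\end{proof}

\section{Hardness of Sampling for Every Adaptive Prior}\label{sec:hard}

We now show that a likelihood-based rule that is accurate and implementable on $\mathcal X_k$ would detect the hidden direction $v$.

\subsection{The Computational Assumption}

Let $\xi\in\{0,\pm1\}^{k^2+1}$ be uniform among vectors with $k+1$ nonzero entries. Given independent samples that share the same unknown $\xi$, consider testing
\begin{equation}\label{eq:test}
H_0:\ \N(0,I)\qquad\text{against}\qquad H_1:\ \N\Big(0,\ I-\frac{\xi\xi^\top}{k+2}\Big).
\end{equation}

\begin{assumption}[Near-critical negative-spike sparse PCA]\label{ass:spca}
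For every fixed $\eta>0$, no polynomial-time test for \eqref{eq:test} using at most $k^{2-\eta}$ samples has both error probabilities tending to zero as $k\to\infty$.
\end{assumption}

This is a version of the hypothesis studied in \cite{KKMR,BDT}, where it is supported by low-degree lower bounds. We do not know how to derive it from one-way functions or from planted clique.

\subsection{Main Result}

\begin{theorem}[Estimation without sampling]\label{thm:main}
Suppose Assumption~\ref{ass:spca} holds, and fix $\eta\in(0,1)$. Let $m=m(k)\le k^{2-\eta}$ and $M=M(k)$ be computable in time polynomial in $k$ and satisfy \eqref{eq:scale}. Then no polynomial-time algorithm with input $(X,y)$ has the following property.

For all large $k$ and every $X\in\mathcal X_k$, there is a likelihood-based rule such that
\begin{enumerate}
\item[(i)] it has radius $\sqrt{kM\log p}/100$ at $X\beta^*$ for every $\beta^*\in\mathcal B(2k)$;
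\item[(ii)] it has radius $\sqrt m/500$ at $X\beta^*$ for every $\beta^*\in\mathcal B(2kM)$;
\item[(iii)] the algorithm implements it to tolerance $\sqrt{kM\log p}/100$ at $X\beta^*$ for every $\beta^*\in\mathcal B(2kM)$.
\end{enumerate}
\end{theorem}

For comparison, Algorithm~\ref{alg:est} has squared error $O(k\log p)$ on the first class and $O(kM\log p)$ on the second. An implementable rule must therefore lose a factor of order $M$ relative to the first bound, or of order $m/(kM\log p)$ relative to the second.

\begin{proof}
Suppose such an algorithm exists. We use it to solve \eqref{eq:test}.

\emph{Step 1: the output correlates with a signal that has no key.} Fix $X\in\mathcal X_k$ with direction $v$. The vector $x=B\sqrt k\,v$ has $k$ nonzero entries, each equal to $\pm B$. Put
\[
a=(Ax,0,0),\qquad w=(0,\kappa x,0).
\]
Then $\|a\|^2=\varepsilon kB^2\|Zv\|^2$ and $\|w\|^2=\varepsilon kB^2/9$. By \eqref{eq:rip},
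\[
B\le\|a\|\le2B,\qquad \|w\|\le\|a\|/2 .
\]
Placing $x/4$ on each of the two keyed blocks gives a vector in $\mathcal B(2k)$ with image $(a+w)/2$. Placing $x/2$ on each of the $2M$ weak blocks gives a vector in $\mathcal B(2kM)$ with image $a$. In both cases the contributions to the last row cancel.

Run the algorithm on $y=a+g$. By (i), Lemma~\ref{lem:key} applies. Combining it with (ii) and (iii), with probability at least $1-\frac1{10}-\frac1{50}-\frac14=0.63$ the output satisfies
\begin{equation}\label{eq:corr}
\ip a{\tilde\mu}\ge\frac{\|a\|^2}8-\frac{B\|a\|}{100}\ge\frac{B^2}{10},
\qquad
\|\tilde\mu\|\le2B+\frac{\sqrt m}{500}+\frac B{100}<\frac{\sqrt m}{200}.
\end{equation}

\emph{Step 2: one trial.} Take $m$ samples from \eqref{eq:test} and choose a coordinate $j$. Let $u\in\R^m$ be column $j$ of the sample matrix. Let $A$ consist of the other $d$ columns, divided by $\sqrt m$. Form $X$ by \eqref{eq:design}, and reject if some $q_j$ is not real. Put $\rho=2B/\sqrt m\le1/500$ and
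\[
y^1=\rho u+\sqrt{1-\rho^2/2}\;g',\qquad (y^2,y^3)\sim\N(0,I_{d+1}),
\]
where $g'\sim\N(0,I_m)$ and $(y^2,y^3)$ are drawn afresh. Run the algorithm on $(X,y)$, and reject if it exceeds its time bound or returns no vector. Otherwise accept if and only if
\begin{equation}\label{eq:accept}
\ip u{\tilde\mu^1}>3\rho\sqrt m\,\|\tilde\mu\|.
\end{equation}

\emph{Step 3: a trial under $H_0$.} Here $u$ is independent of $A$. Conditionally on $(X,y,\tilde\mu)$, it is Gaussian with mean $\rho y^1/(1+\rho^2/2)$ and covariance at most $I$. Except with probability $e^{-\Omega(m)}$ we have $\|y^1\|\le2\sqrt m$, and then this mean has norm at most $2\rho\sqrt m$. So \eqref{eq:accept} has probability at most
\begin{equation}\label{eq:null}
e^{-\rho^2m/2}+e^{-\Omega(m)}=e^{-\Omega(k)}.
\end{equation}
This step uses no accuracy guarantee for the algorithm.

\emph{Step 4: a trial under $H_1$.} Fix $\xi$ and suppose $\xi_j\ne0$. Since $\xi$ and $-\xi$ define the same distribution, we may take $\xi_j=1$. Put $v=-\xi_{-j}/\sqrt k$.

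The coordinates other than $j$ have covariance $I-(1-\varepsilon)vv^\top=D^2$. Hence $A=ZD$, where $Z$ has independent $\N(0,1/m)$ entries. With probability $1-o(1)$ we have $X\in\mathcal X_k$, and we condition on such an $A$.

The precision matrix under $H_1$ is $I+\xi\xi^\top$. Reading off the conditional law of coordinate $j$ gives
\[
u=\tfrac12\sqrt{km}\,Av+\nu,\qquad \nu\sim\N(0,I_m/2)\ \text{ independent of }A .
\]
By the choice of $\rho$, this says $\rho u=a^1+\rho\nu$, with $a$ as in Step 1. Thus $y=a+g$, where
\[
g=\big(\rho\nu+\sqrt{1-\rho^2/2}\;g',\ y^2,\ y^3\big)\sim\N(0,I_n).
\]
The input has exactly the distribution considered in Step 1, so \eqref{eq:corr} holds with probability at least $0.63$.

Conditionally on $(g,\tilde\mu)$, the vector $\nu$ is Gaussian with mean $\rho g^1/2$ and covariance at most $I$. As in Step 3, except with probability $e^{-\Omega(k)}$,
\[
\ip\nu{\tilde\mu^1}\ge-2\rho\sqrt m\,\|\tilde\mu\|.
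\]
On the event \eqref{eq:corr}, using $B^2=\rho^2m/4$,
\[
\rho^{-1}\ip a{\tilde\mu}\ge\frac{\rho m}{40}>5\rho\sqrt m\,\|\tilde\mu\|.
\]
Adding these two inequalities gives \eqref{eq:accept}. For large $k$ the trial therefore accepts with probability at least $1/2$, for every $\xi$ with $\xi_j\ne0$.

\emph{Step 5: repetition.} Take $\lceil\log_2k\rceil$ independent batches of $m$ samples, and run a trial for each batch and each coordinate $j$. Declare $H_1$ if any trial accepts. Under $H_0$ the error probability tends to zero, by \eqref{eq:null} and a union bound. Under $H_1$ it is at most $1/k$. The test runs in polynomial time and, for large $k$, uses at most $k^{2-\eta/2}$ samples. This contradicts Assumption~\ref{ass:spca}.
\end{proof}

\begin{corollary}[Polynomial gap]\label{cor:gap}
Suppose Assumption~\ref{ass:spca} holds, and fix $\eta\in(0,1/2)$. There are design classes $\mathcal X_k$, with $n\asymp k^2$, $n=o(p)$ and $p=O(k^3)$, on which Proposition~\ref{prop:est} holds and the following is true. Let $(\Pi_X)$ be any priors such that, for all large $k$, all $X\in\mathcal X_k$, all $s\ge1$ and all $\beta^*\in\mathcal B(s)$,
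\[
\E_{\beta^*}\,\pi\Big(\|X(\beta-\beta^*)\|^2>k^{1/2-\eta}s\log p\ \Big|\ y\Big)\le\frac1{50}.
\]
Then no polynomial-time algorithm with input $(X,y)$ samples these posteriors with expected total variation error at most $1/4$ for all such $k$, $X$ and $\beta^*$.
\end{corollary}

\begin{proof}
Decreasing $\eta$ only strengthens the claim, so we may take it rational. Choose $m=\lfloor k^{2-\eta}\rfloor$ and $M=\lfloor k^{(1-\eta)/2}\rfloor$. These satisfy \eqref{eq:scale} for large $k$. Put $\Gamma=k^{1/2-\eta}$.

At $s=2k$ the squared radius is $2\Gamma kL=o(kML)$, which gives (i). At $s=2kM$ it is $2\Gamma kML\le2k^{2-3\eta/2}L=o(m)$, which gives (ii). A sampler would give (iii), contrary to Theorem~\ref{thm:main}.
\end{proof}

The same parameters give the corresponding statement for rules of type (V). In particular, it covers the posterior mean of $X\beta$, which is the image under $X$ of the initial drift of stochastic localization.

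\subsection{The Role of the Loss}

We have measured accuracy by prediction loss. The following elementary observation shows why the choice matters: in coefficient loss, a design-dependent prior can imitate any estimator if the design is wide enough. It combines the hybrid interpolator of \cite{MVSS} with the idea behind projection posteriors \cite{PG}.

\begin{proposition}
Let $X$ have rank $n$, let $\lambda$ be the smallest eigenvalue of $XX^\top$, and let $\hat\beta$ be any measurable estimator. There is an improper prior whose posterior can be sampled exactly with one call to $\hat\beta$ and one linear solve. The draw satisfies
\[
\|\beta-\beta^*\|\le\|\hat\beta(y')-\beta^*\|+\lambda^{-1/2}\|y'-X\hat\beta(y')\|,
\]
where $y'\sim\N(X\beta^*,2I_n)$ is the input to that call.
\end{proposition}

\begin{proof}
Let $F(\mu)=\hat\beta(\mu)+X^\top(XX^\top)^{-1}(\mu-X\hat\beta(\mu))$, and let $\Pi$ be the image of Lebesgue measure on $\R^n$ under $F$. Since $XF(\mu)=\mu$, the posterior is the law of $F(y')$ with $y'\mid y\sim\N(y,I_n)$. The bound follows from the triangle inequality.
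\end{proof}

For independent $\N(0,1/n)$ entries and $p\ge2n$, one has $\lambda\gtrsim p/n$ with high probability. A squared residual of order $n$ then adds only $O(n^2/p)$ to the squared coefficient error. The squared prediction error of this posterior, however, is of order $n$.

\section{Discussion}

Under Assumption~\ref{ass:spca}, there is no general reduction from adaptive posterior sampling to adaptive estimation in prediction loss, even if the reduction may choose the prior and lose a factor $k^{1/2-\eta}$ in the rate. The gap is computational, since posteriors with the rate $s\log p$ exist on every design \cite{GVZ}. The same obstruction applies to every solution of \eqref{eq:var}. Algorithm~\ref{alg:est} avoids it by treating the key as a starting point and never optimizing a single fit criterion over all signals.

The scope of the result is limited in several ways. The designs are strongly collinear and the algorithm is not given the true support, so Theorem~\ref{thm:main} does not contradict guarantees that assume restricted eigenvalues or a warm start, including those of \cite{Jiang}. The proof uses bounded signals, a known noise variance, and accuracy at two sparsity levels. The algorithm must work from $(X,y)$ alone, since design-specific advice could reveal $v$. We leave open whether a gap against every prior occurs within a single sparsity class, whether one occurs on well-conditioned designs, and whether one-way functions suffice for the regression result.

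\begin{thebibliography}{99}

\bibitem{Atchade} Y. F. Atchad\'e, \emph{Approximate spectral gaps for Markov chain mixing times in high dimensions}, SIAM J. Math. Data Sci., 3 (2021), pp. 854--872.

\bibitem{BMNW} A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang, \emph{On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions}, arXiv:2209.02001, 2022.

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, \emph{A simple proof of the restricted isometry property for random matrices}, Constr. Approx., 28 (2008), pp. 253--263.

\bibitem{BM} L. Birg\'e and P. Massart, \emph{Gaussian model selection}, J. Eur. Math. Soc., 3 (2001), pp. 203--268.

\bibitem{BD} T. Blumensath and M. E. Davies, \emph{Iterative hard thresholding for compressed sensing}, Appl. Comput. Harmon. Anal., 27 (2009), pp. 265--274.

\bibitem{BLPR} S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn, \emph{Adversarial examples from computational constraints}, ICML, 2019.

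\bibitem{BDT} R.-D. Buhai, J. Ding, and S. Tiegel, \emph{Computational-statistical gaps for improper learning in sparse linear regression}, COLT, 2024.

\bibitem{CSV} I. Castillo, J. Schmidt-Hieber, and A. van der Vaart, \emph{Bayesian linear regression with sparse priors}, Ann. Statist., 43 (2015), pp. 1986--2018.

\bibitem{DNV} A. Degwekar, P. Nakkiran, and V. Vaikuntanathan, \emph{Computational limitations in robust classification and win-win results}, COLT, 2019.

\bibitem{GVZ} C. Gao, A. W. van der Vaart, and H. H. Zhou, \emph{A general framework for Bayes structured linear models}, Ann. Statist., 48 (2020), pp. 2848--2878.

\bibitem{GJPPX} S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, \emph{Diffusion posterior sampling is computationally intractable}, ICML, 2024.

\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. A. Levin, and M. Luby, \emph{A pseudorandom generator from any one-way function}, SIAM J. Comput., 28 (1999), pp. 1364--1396.

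\bibitem{Jiang} Q. Jiang, \emph{From estimation to sampling for Bayesian linear regression with spike-and-slab prior}, arXiv:2307.05558, 2023.

\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, \emph{Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps}, COLT, 2024.

\bibitem{KSTZ1} S. Kumar, P. Sarkar, K. Tian, and Y. Zhu, \emph{Spike-and-slab posterior sampling in high dimensions}, arXiv:2503.02798, 2025.

\bibitem{KSTZ2} S. Kumar, P. Sarkar, K. Tian, and Y. Zhu, \emph{High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression}, arXiv:2609.08873, 2026.

\bibitem{LXC} I. Lee, X. Xu, and Y. Chi, \emph{Diffusion models are provably efficient priors for sparse recovery}, arXiv:2611.24602, 2026.

\bibitem{MPW} A. Moitra, W. Perry, and A. S. Wein, \emph{How robust are reconstruction thresholds for community detection?}, STOC, 2016.

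\bibitem{MW} A. Montanari and Y. Wu, \emph{Provably efficient posterior sampling for sparse linear regression via measure decomposition}, arXiv:2406.19550, 2024.

\bibitem{MVSS} V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai, \emph{Harmless interpolation of noisy data in regression}, IEEE J. Sel. Areas Inf. Theory, 1 (2020), pp. 67--83.

\bibitem{PG} S. Pal and S. Ghosal, \emph{Bayesian high-dimensional linear regression with sparse projection-posterior}, preprint, 2024.

\bibitem{PSS} C. Papadimitriou, M. Schapira, and Y. Singer, \emph{On the hardness of being truthful}, FOCS, 2008.

\bibitem{Rock} R. T. Rockafellar, \emph{Characterization of the subdifferentials of convex functions}, Pacific J. Math., 17 (1966), pp. 497--510.

\bibitem{YWJ} Y. Yang, M. J. Wainwright, and M. I. Jordan, \emph{On the computational complexity of high-dimensional Bayesian variable selection}, Ann. Statist., 44 (2016), pp. 2497--2532.

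\bibitem{ZWJ} Y. Zhang, M. J. Wainwright, and M. I. Jordan, \emph{Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators}, Electron. J. Stat., 11 (2017), pp. 752--799.

\end{thebibliography}
\end{document}
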